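\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\begin{document}

\title{Optimal Auctions for Flexible Consumers Who Can Overstate Their Flexibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller has $M$ goods and faces $N$ consumers. Each consumer wants one good from a privately known flexibility set and has a privately known valuation. Navabi and Nayyar found the revenue-maximizing auction when the sets are nested, hazard rates are monotone, and nobody can overstate its flexibility. We allow every misreport. We assume that types are independent across consumers and that valuations have positive densities on bounded intervals. For arbitrary sets, we prove that an optimal Bayesian auction exists and selects a maximum-weight matching. The weights are virtual valuations that may depend on the good. They are integrable functions, determined by a convex program rather than in closed form. For nested sets and monotone hazard rates, we determine exactly when a lottery over goods makes the Navabi--Nayyar auction dominant-strategy truthful in expectation. The auction is then optimal. This is so whenever the hazard rate grows no faster than the size of the flexibility set. Finally, for $k$ nested sets, over-reporting reduces the optimal revenue by a factor of at most $\min\{k,\ln\min(N,M)+7\}$. The first bound is tight and the second is tight to leading order, even with monotone hazard rates.
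\end{abstract}

\begin{IEEEkeywords}
Optimal auction, flexible demand, over-reporting, virtual valuations, duality.
\end{IEEEkeywords}

\section{Introduction}

Markets for energy, spectrum and travel contain consumers who would be equally happy with any one of several goods. A seller who knew which goods each consumer accepts could use its supply better, and could charge more to those with fewer alternatives. This information is private, however, and a consumer will misstate it whenever doing so pays.

Navabi and Nayyar \cite{NN} give each consumer a private valuation and one of $k$ nested flexibility sets
\begin{equation}\label{nested}
\B_1\subset\B_2\subset\cdots\subset\B_k .
\end{equation}
Their main theorem shows that revenue is maximized by serving the consumers with the largest total virtual valuation, which leads to a threshold auction. The theorem needs monotone hazard rates. It also needs a behavioral assumption: no consumer reports a set larger than its true one. The auction gives discounts to flexible consumers, so this assumption excludes the very lie that the auction rewards. It is reasonable when an unwanted good causes harm, but restrictive when such a good is merely worthless.

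We remove this assumption. Throughout, types are independent across consumers and valuations have positive densities on bounded intervals. There are three results.
\begin{enumerate}
\item Theorem \ref{thm:main} characterizes the optimal auction without nestedness and without any of the four assumptions of \cite{NN}. The allocation still maximizes virtual surplus, and payments are still given by an integral. The virtual valuations now depend on the good, and they solve a convex program.
\item Theorem \ref{thm:lottery} treats nested sets with monotone hazard rates. It gives a necessary and sufficient condition for a random assignment of goods to make the threshold auction dominant-strategy truthful against all misreports. Under this condition the optimal auction is explicit.
\item Theorem \ref{thm:gap} bounds the revenue lost to over-reporting when the sets are nested. It also shows that the conclusion of \cite{NN} can fail by a factor arbitrarily close to $k$ when only the behavioral assumption is dropped.
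\end{enumerate}

\subsection{Examples of Over-Reporting}
Suppose that a utility offers a discount to vehicles that can wait until morning for a charge. If most of its energy is available in the evening, it must serve most of these vehicles early. A driver who needs an early charge may then claim to be patient and accept a small risk of going without. Similarly, a user who needs a wide frequency band may claim to accept any band when narrow bands are few. In both cases the seller could deter the lie by always delivering the worst good in the reported set, but it does not have enough such goods.

\subsection{Comparison with Prior Literature}
The related work falls into four groups.

\emph{1. One-sided misreports:} Myerson's method \cite{Mye} has been extended to types with a second coordinate that is misreported in one direction only. Examples are private capacities \cite{MV}, private deadlines \cite{PV}, and the sequels to \cite{NN} with costly or stochastic supply \cite{NN2,NN3}. Mierendorff \cite{Mie} studies deadline models in which the constraint against under-reporting binds.

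\emph{2. The FedEx problem:} Fiat et al.\ \cite{FGKK} find the optimal mechanism for one buyer with a private deadline and an arbitrary prior. Devanur et al.\ \cite{DGSSW} treat one buyer with partially ordered demands. Weinberg and Zhou \cite{WZ} show that, with two buyers, the optimal virtual valuations of one buyer can depend on the prior of the other. In these models the seller can always deliver the worst acceptable service, so over-reporting is harmless.

\emph{3. Dichotomous preferences:} Mishra and Roy \cite{MR} allow arbitrary acceptable sets and arbitrary misreports. They derive the optimal deterministic dominant-strategy matching mechanism for priors in which the valuation is independent of the set. This is the closest work on unrestricted reports. We allow the two to be correlated, which is what gives the seller a reason to discriminate by flexibility.

\emph{4. Duality:} For finite type spaces, optimal Bayesian auctions maximize a virtual surplus \cite{CDW12}, and the virtual valuations come from flows between types \cite{CDW16}. For continuous types, strong duality is known for one additive buyer \cite{DDT} and for i.i.d.\ additive buyers \cite{KSTZ}. Yin \cite{Yin} constructs an optimal auction for additive buyers with i.i.d.\ uniform values. The last two papers handle the supply constraint one good at a time, which unit demand does not permit.

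We take the use of flows from \cite{CDW16} and the use of one revenue curve per level from \cite{FGKK}. The new point in Theorem \ref{thm:main} is that, for asymmetric unit-demand consumers with continuous valuations, the dual optimum is attained by functions and needs no singular measures. Selling a lottery over goods is known as probabilistic selling \cite{FX}. Our lottery uses earliest-deadline-first scheduling and its classical feasibility test \cite{Horn}. The sequential offers used for Theorem \ref{thm:gap} are in the spirit of \cite{CHMS}.

\subsection{Organization}
Section \ref{sec:model} states the problem, and Section \ref{sec:char} describes incentive compatible mechanisms. Section \ref{sec:opt} gives the optimal auction. Sections \ref{sec:thr} and \ref{sec:gap} treat nested sets, and Section \ref{sec:end} concludes. The proofs are in the appendices.

\subsection{Notations}
We write $x^+=\max(x,0)$ and $n=\min(N,M)$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the entrywise inner product and its norm. The total mass of a nonnegative measure $\mu$ is $|\mu|$, and $0\cdot\infty=0$. The space $L^2$ and the phrase ``almost every'' refer to the prior. We omit the consumer's index when only one consumer is involved.

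\section{Problem Formulation}\label{sec:model}

Let $\B_1,\dots,\B_k$ be distinct nonempty sets of goods, not necessarily nested. Consumer $i$ has a type $x_i=(\theta_i,b_i)$, with valuation $\theta_i\in\Theta_i=[\ell_i,H_i]$ and level $b_i\in\{1,\dots,k\}$. Here $0\le\ell_i<H_i<\infty$. A good in $\B_{b_i}$ is worth $\theta_i$ to the consumer, and any other good is worth zero. Consumers maximize expected value minus payment.

Types are independent across consumers. The density $f_i(\theta,b)$ of $x_i$ is positive for $\theta<H_i$. Put
\[
\pi_{ib}=\Pr(b_i=b),\qquad \bar F_{ib}(p)=\Pr(\theta_i\ge p,\ b_i=b).
\]

Each consumer receives at most one good, and each good goes to at most one consumer. Lotteries over such matchings correspond to the set $\mathcal P$ of nonnegative $N\times M$ matrices whose row and column sums are at most one.

\subsection{The Mechanism}
A mechanism $(q,t)$ consists of Borel maps that assign to each reported profile $x$ a matrix $q(x)\in\mathcal P$ and payments $t_i(x)$. Each $t_i(x_i,\cdot)$ is integrable. The mechanism is deterministic if $q$ has entries in $\{0,1\}$. Let $Q_{ig}(x_i)$ and $T_i(x_i)$ be the expectations of $q_{ig}$ and $t_i$ over the other consumers' types. Define
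\[
y_{ic}(\theta,b)=\sum_{g\in\B_c}Q_{ig}(\theta,b),\qquad z_i(\theta,b)=y_{ib}(\theta,b),\qquad U_i(\theta,b)=\theta z_i(\theta,b)-T_i(\theta,b).
\]
Thus $y_{ic}(\theta,b)$ is the probability that the report $(\theta,b)$ brings a good acceptable to level $c$.

\subsection{Incentive Compatibility and Individual Rationality}
Fix a set $\D$ of ordered pairs of distinct levels. The relation $(c,b)\in\D$ means that level $c$ is able to report level $b$. A mechanism is Bayesian incentive compatible (BIC) if
\begin{equation}\label{bic}
U_i(s,c)\ge s\,y_{ic}(\theta,b)-T_i(\theta,b)
\end{equation}
for all $i$ and all $s,\theta\in\Theta_i$, whenever $c=b$ or $(c,b)\in\D$. It is individually rational (IR) if $U_i\ge0$ for all $i$. The seller maximizes the revenue $\sum_i\E T_i$ over BIC and IR mechanisms.

Our main case is that of \emph{unrestricted reports}, in which $\D$ contains all pairs. We write $\OPT$ for the optimal revenue in that case. For nested sets, $\OPT^{\downarrow}$ is the optimal revenue when $\D=\{(c,b):b<c\}$.

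\subsection{The Assumptions Being Removed}
For $\theta<H_i$, define the hazard rate and the classical virtual valuation by
\[
h_i(\theta|b)=\frac{f_i(\theta,b)}{\bar F_{ib}(\theta)},\qquad \varphi_i(\theta,b)=\theta-\frac1{h_i(\theta|b)},
\]
and put $\varphi_i(H_i,b)=H_i$. Theorem 1 of \cite{NN} assumes \eqref{nested} and the following.
\begin{itemize}
\item[(A1)] No consumer is given a good outside its reported set.
\item[(A2)] Levels cannot be over-reported.
\item[(A3)] $h_i(\theta|b)$ is nondecreasing in $\theta$ and strictly increasing in $b$.
\item[(A4)] $\varphi_i(\ell_i,b)<0$ for all $i$ and $b$.
\end{itemize}
Condition (A1) is without loss of generality for every $\D$. Withholding goods outside the reported set leaves truthful utilities and payments unchanged, and makes no misreport more attractive.

\subsection{Example}
Let $N=2$, $\B_1=\{1\}$ and $\B_2=\{1,2\}$. Let $\Pr(\theta_i\ge p\mid b_i=b)=(1-p)^b$ on $[0,1]$. The auction of \cite{NN} has reserve prices $1/2$ and $1/3$ at levels $1$ and $2$. If both consumers report level $2$ and valuations above $1/3$, both are served at the price $1/3$. One of them must get good $1$.

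Suppose this is always consumer $1$. Against such a rival, its type $(\theta,1)$ with $\theta>1/3$ gets $\theta-1/3$ by over-reporting and only $(\theta-1/2)^+$ by telling the truth. If a fair coin assigns the goods, over-reporting yields $\theta/2-1/3$, and the gain disappears. The choice of good therefore matters even among goods that the recipient values equally.

\section{Characterization of BIC and IR Mechanisms}\label{sec:char}

Misreports of the valuation alone have the usual description \cite{Mye}, \cite[Lemma 2]{NN}.

\begin{lemma}\label{lem:env}
The constraints \eqref{bic} with $c=b$ hold if and only if each $z_i(\cdot,b)$ is nondecreasing and
\[
U_i(\theta,b)=u_{ib}+\int_{\ell_i}^{\theta}z_i(s,b)\,ds
\]
for some constants $u_{ib}$. In that case, IR holds if and only if all $u_{ib}\ge0$.
\end{lemma}

It follows that each level faces a random posted price. Fix a consumer and a level $b$. For $r\in[0,1]$, let $J_r=\{\theta:z(\theta,b)>r\}$ and $p_r=\inf J_r$, with $p_r=H$ if $J_r$ is empty. Then
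\begin{equation}\label{layers}
U(\theta,b)-u_b=\int_0^1(\theta-p_r)^+dr,\qquad T(\theta,b)+u_b=\int_0^1p_r\mathbf 1\{\theta\in J_r\}\,dr .
\end{equation}

\begin{lemma}\label{lem:compact}
Take a sequence of BIC and IR mechanisms that obey (A1) and whose revenues are bounded below. Along a subsequence, the allocation rules converge weakly in $L^2$ to the allocation rule of a BIC and IR mechanism that obeys (A1), and the revenues converge to its revenue.
\end{lemma}
\begin{proof}See Appendix \ref{app:compact}.\end{proof}

We next put prices on the constraints that link different levels. Fix a consumer and let $\Theta^\circ=\Theta\setminus\{0\}$. Let $\mathcal U=\mathbb R_+^k$ if $\ell>0$. If $\ell=0$, let
\[
\mathcal U=\{u\in\mathbb R_+^k:u_c\ge u_b\text{ for all }(c,b)\in\D\}.
\]
Every BIC and IR mechanism has $u\in\mathcal U$. For $\ell=0$, this is \eqref{bic} at $s=\theta=0$.

A \emph{flow} is a family of nonnegative Borel measures $\Lambda_{cb}(ds,d\theta)$ on $\Theta^\circ\times\Theta^\circ$ with $\int s\,d\Lambda_{cb}<\infty$, where $\Lambda_{cb}=0$ unless $(c,b)\in\D$. It weights the constraint that $(s,c)$ should not report $(\theta,b)$. Its mass may be infinite when $\ell=0$. A flow defines finite measures $\alpha_{cb}(d\theta)=\int s\,\Lambda_{cb}(ds,d\theta)$ and revenue curves
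\[
R_b(p)=p\bar F_b(p)+p\sum_c\Lambda_{cb}\big(\Theta^\circ\times[p,H]\big)+\sum_c\int(s-p)^+\Lambda_{bc}(ds,d\theta).
\]

\begin{definition}
Let $w=(w_g(\theta,b))_g$ be nonnegative and integrable under the prior, with $w_g(\theta,b)=0$ for $g\notin\B_b$. We call $w$ \emph{admissible} if there are a flow $\Lambda$ and finite nonnegative measures $\beta_b$ on $\Theta^\circ$ such that
\begin{align}
R_b(p)&\le\beta_b([p,H])&&\text{for all $b$ and }p\in\Theta^\circ,\label{c1}\\
\sum_{(c,b)\in\D}(u_c-u_b)|\Lambda_{cb}|&\le\sum_b\pi_bu_b&&\text{for all }u\in\mathcal U,\label{c2}\\
\nu_{bg}:=\beta_b-\sum_{c:\,g\in\B_c}\alpha_{cb}&\le w_g(\theta,b)f(\theta,b)\,d\theta&&\text{for all $b$ and }g\in\B_b.\label{c3}
\end{align}
\end{definition}

Condition \eqref{c1} allows ironing, and \eqref{c2} expresses conservation of flow. Condition \eqref{c3} is an inequality between measures. It discounts a good by the extent to which that good attracts imitators.

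\begin{lemma}\label{lem:weak}
If $w_i$ is admissible for consumer $i$, then every BIC and IR mechanism satisfies
\begin{equation}\label{weak}
\E T_i\le\E\sum_g w_{ig}(x_i)Q_{ig}(x_i).
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{app:weak}.\end{proof}

\section{Revenue Maximizing Mechanism}\label{sec:opt}

Let $w(x)$ be the matrix with entries $w_{ig}(x_i)$. For $\varepsilon\ge0$, consider the convex program
\begin{equation}\label{dual}
\min_{w_1,\dots,w_N\text{ admissible}}\E\,W_\varepsilon(w(x)),\qquad\text{where }W_\varepsilon(\omega)=\max_{A\in\mathcal P}\Big\{\langle\omega,A\rangle-\frac\varepsilon2\|A\|^2\Big\}.
\end{equation}
For $\varepsilon=0$, the objective is the expected weight of a maximum-weight matching. Positive values of $\varepsilon$ serve to break ties.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, let the flexibility sets, the densities and $\D$ be arbitrary.

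(a) An optimal mechanism exists. For $\varepsilon=0$, program \eqref{dual} has a minimizer $w^*$, and its value is the optimal revenue. A BIC and IR mechanism is optimal if and only if \eqref{weak} is an equality for every $w_i^*$ and, for almost every $x$,
\begin{equation}\label{alloc}
q(x)\in\argmax_{A\in\mathcal P}\sum_{i,g}w^*_{ig}(x_i)A_{ig}.
\end{equation}
Some optimal mechanism obeys (A1), is deterministic if $N\ge2$, and has payments
\begin{equation}\label{pay}
t_i(x)=\theta_i\sum_gq_{ig}(x)-\int_{\ell_i}^{\theta_i}\sum_gq_{ig}\big((s,b_i),x_{-i}\big)\,ds-u_{ib_i}
\end{equation}
with constants $u_{ib}\ge0$.

(b) The minimizer can be chosen with the following property. Let $g,g'\in\B_b$, and suppose that every $c$ with $(c,b)\in\D$ and $g\in\B_c$ also has $g'\in\B_c$. Then $w^*_{ig}(\cdot,b)\ge w^*_{ig'}(\cdot,b)$.

(c) For each $\varepsilon>0$, program \eqref{dual} has a minimizer. Given any minimizer $w^\varepsilon$, let $q^\varepsilon(x)$ be the Euclidean projection of $w^\varepsilon(x)/\varepsilon$ onto $\mathcal P$. Then $q^\varepsilon$ agrees almost everywhere with the allocation rule of a BIC and IR mechanism whose revenue is within $\varepsilon n/2$ of the optimum. As $\varepsilon\downarrow0$, $q^\varepsilon$ converges in $L^2$ to the allocation rule of an optimal mechanism.
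\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

Ties in \eqref{alloc} can have positive probability, and not every way of breaking them is BIC. Part (c) obtains a correct way from \eqref{dual} alone. Once $q$ is known, \eqref{bic} only bounds the differences $u_{ic}-u_{ib}$ from below. The constants in \eqref{pay} form the least nonnegative solution of these inequalities.

\begin{remark}\label{rem:zero}
The function $w_{ig}(\theta,b)=\varphi_i(\theta,b)^+\mathbf 1\{g\in\B_b\}$ is admissible for every $\D$. Take $\Lambda=0$ and $\beta_b=\varphi^+f\,d\theta$, and use $\int_p^H\varphi f\,d\theta=p\bar F_b(p)$. Theorem 1 of \cite{NN} corresponds to the case in which this zero flow is optimal.
\end{remark}

\begin{remark}
Let the sets be nested. Under (A2), part (b) makes $w^*_{ig}(\theta,b)$ the same for all $g\in\B_b$. With unrestricted reports, it gives weakly \emph{higher} virtual valuations to goods that fewer levels accept, since those goods deter imitators. Theorem \ref{thm:gap}(c) shows that dependence on the good cannot be avoided.
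\end{remark}

\section{A Threshold Mechanism for Nested Sets}\label{sec:thr}

In this section the sets are nested and hazard rates are \emph{monotone}, meaning that $h_i(\theta|b)$ is nondecreasing in both $\theta$ and $b$. This is weaker than (A3), and (A4) is not needed. Put $\B_0=\emptyset$, and call $\B_j\setminus\B_{j-1}$ \emph{layer} $j$. By Hall's theorem, a group of consumers can be served together if and only if, for each $j$, at most $|\B_j|$ of them have level at most $j$.

\subsection{Winners and Payments}
The threshold auction of \cite{NN} selects, among the groups that can be served, a group $\mathcal W$ of winners with the largest total $\varphi_i$. Ties are broken in a fixed order.

Fix the reports of everyone but $i$. Let $e_{ia}\ge0$ be the least amount by which the largest total virtual valuation of the others falls when one good of $\B_a$ is withheld. Define
\[
P_{ia}=\inf\{\theta\in\Theta_i:\varphi_i(\theta,a)>e_{ia}\},
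\]
with $P_{ia}=H_i$ if this set is empty. Since $\varphi_i$ is strictly increasing in $\theta$, the report $(\theta,a)$ wins if $\theta>P_{ia}$ and loses if $\theta<P_{ia}$. A winning report of level $a$ pays $P_{ia}$, and losers pay nothing.

As $a$ grows, $e_{ia}$ weakly falls and $\varphi_i(\theta,a)$ weakly rises. If $\ell_i=0$, then $\varphi_i$ is negative near zero. Hence
\[
P_{i1}\ge P_{i2}\ge\cdots\ge P_{ik}>0 .
\]

An \emph{implementation} of the threshold auction charges these prices, gives each winner a possibly random good from its reported set, and gives the losers nothing. We call it \emph{dominant-strategy truthful} if, whatever the others report, no misreport of valuation or level raises a consumer's utility in expectation over the lottery.

\subsection{Assignment of Goods}
For a winner $i$, let $r_i(0)=0$ and $r_i(a)=P_{ib_i}/P_{ia}$ for $1\le a\le b_i$. Then $1-r_i(a)$ is the proportional discount that $i$ enjoys relative to level $a$. Consider the following procedure.
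\begin{enumerate}
\item Divide the unit demand of each winner $i$ into pieces $(i,a)$, $1\le a\le b_i$, of sizes $r_i(a)-r_i(a-1)$.
\item For $j=1,\dots,k$, fill layer $j$, up to its number of goods, with the unassigned parts of the pieces that have $a\le j\le b_i$. Take these pieces in increasing order of $b_i$.
\item Divide each winner's share of a layer equally among the goods of that layer. Draw a matching from the resulting matrix in $\mathcal P$.
\end{enumerate}

\begin{theorem}\label{thm:lottery}
Let the sets be nested, hazard rates monotone, and reports unrestricted.

(a) The threshold auction has a dominant-strategy truthful implementation if and only if, at every profile,
\begin{equation}\label{hall}
\sum_{i\in\mathcal W:\ a<b_i\le c}\Big(1-\frac{P_{ib_i}}{P_{ia}}\Big)\le|\B_c\setminus\B_a|\qquad\text{for all }1\le a<c\le k .
\end{equation}
In that case the procedure above gives one. It is optimal among all BIC and IR mechanisms, and $\OPT=\OPT^\downarrow$.

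(b) Condition \eqref{hall} holds if, for all $i$, $\theta<H_i$ and $a<b$,
\begin{equation}\label{suff}
\frac{h_i(\theta|a)}{h_i(\theta|b)}\ge1-\frac{|\B_b\setminus\B_a|}{\min(N,|\B_b|)} .
\end{equation}
In particular, it holds for every $N$ if $h_i(\theta|b)/|\B_b|$ is nonincreasing in $b$.
\end{theorem}
\begin{proof}See Appendix \ref{app:lottery}.\end{proof}

In words, the discounts granted within a range of levels must add up to no more than the number of goods in the corresponding layers.

\section{The Revenue Lost to Over-Reporting}\label{sec:gap}

When \eqref{hall} fails, the revenue of the threshold auction may be out of reach. The next result bounds the loss.

\begin{theorem}\label{thm:gap}
Let the sets be nested.

(a) For all densities allowed in Section \ref{sec:model},
\[
\OPT\le\OPT^\downarrow\le\min\{k,\ \ln n+7\}\cdot\OPT .
\]

(b) Consider only i.i.d.\ consumers that satisfy (A3) and (A4). For each $k$, the supremum of $\OPT^\downarrow/\OPT$ over instances with $k$ levels is $k$. For every sufficiently large $n$, some instance with $\min(N,M)=n$ has
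\[
\OPT^\downarrow/\OPT\ge\ln n-3\ln\ln n-2 .
\]

(c) In some of the instances in (b), with unrestricted reports, no minimizer of \eqref{dual} at $\varepsilon=0$ is constant across the goods of each reported set.
\end{theorem}
\begin{proof}See Appendix \ref{app:gap}.\end{proof}

\section{Conclusion}\label{sec:end}

Virtual surplus maximization remains optimal when consumers can overstate their flexibility, provided that virtual valuations may depend on the good. For nested sets with monotone hazard rates, a lottery protects the threshold auction exactly when its discounts satisfy \eqref{hall}. For nested sets in general, the revenue lost is at most a factor of $\min\{k,\ln n+7\}$.

We do not give a closed form or an efficient algorithm for \eqref{dual} in general. The necessity of \eqref{hall} concerns dominant strategies, and an equally simple test for the Bayesian equality $\OPT=\OPT^\downarrow$ remains to be found.

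\appendices

\section{Proof of Lemma \ref{lem:compact}}\label{app:compact}

Index the mechanisms by $m$. The functions $U_i^m(\cdot,b)$ are nonnegative and $1$-Lipschitz. Their expectations are bounded, because the revenue $\sum_i\E[\theta_iz_i^m-U_i^m]$ is bounded below. Every level has positive probability, so these functions are uniformly bounded. Pass to a subsequence on which $U_i^m\to U_i$ uniformly and $q^m\to q$ weakly in $L^2$. Choose a Borel version of $q$ that takes values in $\mathcal P$ and obeys (A1).

Let $K_i(\theta,b)$ be the set of subprobability vectors $Q$ supported on $\B_b$ such that
\begin{equation}\label{K}
U_i(s,c)\ge U_i(\theta,b)+s\sum_{g\in\B_c}Q_g-\theta\sum_{g\in\B_b}Q_g
\end{equation}
for all $s$, whenever $c=b$ or $(c,b)\in\D$. This compact set contains every limit point of $Q_i^m(\theta,b)$, so it is nonempty. The correspondence $K_i$ has a closed graph. By the Kuratowski--Ryll-Nardzewski theorem, it has a Borel selection $\hat Q_i$.

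For fixed $(s,c)$, inequality \eqref{K} passes to the weak limit $Q_i$ at almost every type. Countably many values of $s$ suffice by continuity. Hence $Q_i(x_i)\in K_i(x_i)$ outside a Borel null set $Z_i$.

Modify $q$ as follows. If exactly one consumer $i$ has $x_i\in Z_i$, give it the lottery $\hat Q_i(x_i)$ and give the others nothing. If several do, allocate nothing. The new interim allocation is $\hat Q_i$ on $Z_i$ and is unchanged elsewhere, so it lies in $K_i$ at every type. With the payments $\theta_iz_i(x_i)-U_i(x_i)$, the mechanism is BIC and IR. Its revenue is the limit of the revenues. \hfill$\square$

\section{Proof of Lemma \ref{lem:weak}}\label{app:weak}

Neither side of \eqref{weak} changes when we impose (A1), so assume it. Let $F_b$ be the measure $f(\theta,b)\,d\theta$. Let $I_b$ be the $\theta$-marginal of $\sum_c\Lambda_{cb}$, and let $O_b$ be the $s$-marginal of $\sum_c\Lambda_{bc}$. With the notation of \eqref{layers},
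\[
p_r(F_b+I_b)(J_r)+\int(s-p_r)^+dO_b\le\beta_b(J_r).
\]
This is \eqref{c1} if $J_r=[p_r,H]$ with $p_r>0$, and it is trivial if $J_r$ is empty. In the remaining cases, let $p\downarrow p_r$ in \eqref{c1}.

Put $\hat U_b=U(\cdot,b)-u_b$ and $\hat T_b=T(\cdot,b)+u_b$. Both are nonnegative. Integration over $r$ gives
\begin{equation}\label{b1}
\int\hat T_b\,d(F_b+I_b)+\int\hat U_b\,dO_b\le\int z(\cdot,b)\,d\beta_b<\infty .
\end{equation}
Constraint \eqref{bic} reads $s\,y_c(\theta,b)\le u_c-u_b+\hat U_c(s)+\hat T_b(\theta)$. Integrate it against $\Lambda_{cb}$, sum over $\D$, and apply \eqref{c2} and \eqref{b1}:
\[
\sum_{c,b}\int y_c(\cdot,b)\,d\alpha_{cb}\le\sum_b\Big[\pi_bu_b+\int z(\cdot,b)\,d\beta_b-\int\hat T_b\,dF_b\Big]=\sum_b\int z(\cdot,b)\,d\beta_b-\E T .
\]
By (A1), this says that $\E T\le\sum_b\sum_{g\in\B_b}\int Q_g(\cdot,b)\,d\nu_{bg}$. Now apply \eqref{c3}. \hfill$\square$

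\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $\varepsilon\ge0$. Let $V_\varepsilon$ be the supremum of $\sum_i\E T_i-\frac\varepsilon2\E\|q\|^2$ over BIC and IR mechanisms. It is finite. It is attained, by Lemma \ref{lem:compact} and the weak lower semicontinuity of the norm. By Lemma \ref{lem:weak}, every such mechanism and every admissible $w$ satisfy
\begin{equation}\label{chain}
\sum_i\E T_i-\frac\varepsilon2\E\|q\|^2\le\E\Big[\langle w,q\rangle-\frac\varepsilon2\|q\|^2\Big]\le\E W_\varepsilon(w).
\end{equation}
Steps 1--4 construct an admissible $w$ with $\E W_\varepsilon(w)\le V_\varepsilon$.

\emph{Step 1: Multipliers.} Let $\mathcal C$ be the convex set of triples $(q,\zeta,u)$ of the following kind. The allocation rule $q$ is continuous and obeys (A1). Each $\zeta_{ib}:\Theta_i\to\mathbb R_+$ is continuous and nondecreasing. Each $u_i$ lies in $\mathcal U_i$. For such a triple, put
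\[
\hat U_{ib}(\theta)=\int_{\ell_i}^\theta\zeta_{ib}(s)\,ds,\qquad\hat T_{ib}(\theta)=\theta\zeta_{ib}(\theta)-\hat U_{ib}(\theta)\ge0,
\]
and define the concave objective
\[
\Phi=\sum_i\E\big[\hat T_{ib_i}(\theta_i)-u_{ib_i}\big]-\frac\varepsilon2\E\|q\|^2 .
\]
Let $\delta>0$ be smaller than every positive $\ell_i$. For each consumer, impose the constraints
\begin{align*}
\chi_b(\theta)&:=y_b(\theta,b)-\zeta_b(\theta)\ge0&&\text{for all }b,\\
\psi^\delta_{cb}(s,\theta)&:=\frac{\hat U_c(s)}s+\frac{u_c-u_b+\hat T_b(\theta)}{\max(s,\delta)}-y_c(\theta,b)\ge0&&\text{for all }(c,b)\in\D .
\end{align*}
At $s=0$, the first quotient means $\zeta_c(0)$. These functions are continuous in $(s,\theta)$ and linear in $(q,\zeta,u)$. If $\ell>0$, then $\psi^\delta$ does not depend on $\delta$. If $\ell=0$, the numerator of its second term is nonnegative, so $\psi^\delta$ increases as $\delta$ decreases.

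A triple that meets the constraints has $\Phi\le V_\varepsilon$. To see this, multiply each consumer's row of $q$ by $\zeta_b(\theta)/y_b(\theta,b)\le1$, reading $0/0$ as $0$, and charge $\hat T_b(\theta)-u_b$. The probability of service becomes $\zeta_b$, and neither $\|q\|$ nor any $y_c$ increases. The resulting mechanism is BIC and IR, by Lemma \ref{lem:env} and $s\psi^\delta\ge0$.

The constraints can be met strictly. Put $\eta=1/(NM)$ and $q_{ig}=\eta|\B_{b_i}|^{-1/2}$ for $g\in\B_{b_i}$, as in the spherical scoring rule. Since the sets are distinct,
\[
y_c(\theta,b)=\eta\frac{|\B_b\cap\B_c|}{|\B_b|^{1/2}}<\eta|\B_c|^{1/2}\qquad\text{for }c\ne b .
\]
Take the constant functions $\zeta_b=\eta|\B_b|^{1/2}-\eta'$ and $u_b=\ell\zeta_b$. Then $\chi_b=\eta'$ and $\psi^\delta_{cb}=\zeta_c-y_c\ge\eta'$ for some small $\eta'>0$ that does not depend on $\delta$.

We use the Lagrange multiplier theorem \cite[Sec.\ 8.3]{Lue}. For a concave program with finite value whose constraint map takes some point into the interior of the positive cone, it gives a positive continuous linear functional such that the Lagrangian never exceeds that value. By the Riesz representation theorem, there are therefore finite nonnegative measures $\beta_{ib}$ on $\Theta_i$ and $\mu_{icb}$ on $\Theta_i^2$ with
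\begin{equation}\label{lag}
\Phi+\sum_{i,b}\int\chi_{ib}\,d\beta_{ib}+\sum_i\sum_{(c,b)\in\D}\int\psi^\delta_{icb}\,d\mu_{icb}\le V_\varepsilon\qquad\text{on }\mathcal C .
\end{equation}
Evaluating \eqref{lag} at the strictly feasible triple bounds their masses uniformly in $\delta$. Take a weak-$*$ limit of the measures along a sequence $\delta\downarrow0$. The multipliers for one value of $\delta$ also satisfy \eqref{lag} for larger values, by monotonicity of $\psi^\delta$. Hence the limit measures satisfy \eqref{lag} for every $\delta$.

\emph{Step 2: The flow.} The left side of \eqref{lag} is the sum of a function of $q$ and a linear function of $(\zeta,u)$. The pair $(\zeta,u)$ ranges over a cone. So the linear function is nonpositive, and the function of $q$ is at most $V_\varepsilon$.

Fix a consumer, a level $b$ and $p\in\Theta^\circ$. Take $\zeta_b(\theta)=\min\{1,(1+m(\theta-p))^+\}$, set the other components of $(\zeta,u)$ to zero, and let $m\to\infty$. Bounded convergence gives
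\[
p\bar F_b(p)+\sum_c\int\frac{p\,\mathbf 1\{\theta\ge p\}}{\max(s,\delta)}\,d\mu_{cb}+\sum_c\int_{s>0}\frac{(s-p)^+}s\,d\mu_{bc}\le\beta_b([p,H]).
\]
Let $\delta\downarrow0$. The bound shows that $\mu_{cb}$ has no mass on $\{s=0,\ \theta>0\}$. Restrict $\beta_b$ to $\Theta^\circ$, and define $\Lambda_{cb}=\mu_{cb}/s$ on $\Theta^\circ\times\Theta^\circ$. Then \eqref{c1} holds by monotone convergence.

Taking $\zeta=0$ and letting $\delta\downarrow0$ gives \eqref{c2} in the same way. The restriction to $\Theta^\circ$ matters only if $\ell=0$, and then it discards only nonnegative terms.

\emph{Step 3: The cost of the singular parts.} The function of $q$ in \eqref{lag} consists of integrals against finite signed measures on the space of profiles. Every Borel rule is an $L^1$ limit of continuous maps for the sum of their total variations. We may project these maps onto the polytope of matrices that obey (A1), which depends only on the reported levels. So the bound $V_\varepsilon$ extends to all Borel rules that obey (A1). For a rule that gives nothing to a consumer with valuation zero, it reads
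\begin{equation}\label{qpart}
\sum_{i,b}\sum_{g\in\B_b}\int Q_{ig}(\cdot,b)\,d\nu_{ibg}-\frac\varepsilon2\E\|q\|^2\le V_\varepsilon ,
\end{equation}
where $\nu_{ibg}$ is defined in \eqref{c3}.

Decompose $\nu_{ibg}$ with respect to $f_i(\theta,b)\,d\theta$. Let $w^0_{ig}(\cdot,b)$ be the positive part of its density for $g\in\B_b$, and zero otherwise. Let $\nu^{\perp}_{ibg}$ be its singular part. Let $\sigma_{ib}$ be the least nonnegative measure that dominates $\nu^\perp_{ibg}$ for all $g\in\B_b$. Then $\sigma_{ib}\le\beta_{ib}$. Choose a Borel null set $Z_i$ of types that carries these singular parts and contains all types with valuation zero.

Define a rule $q$ by three cases.
\begin{itemize}
\item If no $x_i$ lies in $Z_i$, use the maximizer of least norm in $W_\varepsilon(w^0(x))$. It vanishes wherever $w^0$ does.
\item If exactly one $x_i=(\theta,b)$ lies in $Z_i$, serve nobody else. Give $i$ the good for which $\nu^\perp_{ibg}$ has the largest density at $\theta$, relative to a common dominating measure, provided that this density and $\theta$ are positive.
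\item Otherwise, allocate nothing.
\end{itemize}
A type in $Z_i$ almost surely faces rivals outside their null sets. Thus \eqref{qpart} becomes
\begin{equation}\label{cost}
\E W_\varepsilon(w^0)+\sum_{i,b}|\sigma_{ib}|\le V_\varepsilon .
\end{equation}

\emph{Step 4: Removing the singular parts.} Fix a consumer and a level $b$. We have $\nu_{bg}\le w^0_gf\,d\theta+\sigma_b$. We will replace $\sigma_b$ in this inequality by an absolutely continuous measure of the same mass. We change only $\beta_b$ and the valuations at which flow enters level $b$. This affects neither \eqref{c2} nor the conditions for other levels.

(i) Let $\sigma'$ be the restriction of $\sigma_b$ to $\{\theta<H\}$. Spread its mass at each $\theta$ uniformly over $[\theta,H]$. The result is an absolutely continuous measure $\kappa_1$ of mass $|\sigma'|$. Replace $\beta_b$ by $\beta_b-\sigma'+\kappa_1$. Mass has only moved upward, so \eqref{c1} still holds.

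It remains to treat the atom at $H$. Put
\[
\lambda=\sum_c\Lambda_{cb}(\Theta^\circ\times\{H\}),\qquad a_g=\sum_{c:\,g\in\B_c}\alpha_{cb}(\{H\}),\qquad a_*=\min_{g\in\B_b}a_g .
\]
We have $a_g\le H\lambda\le\beta_b(\{H\})$, where the second inequality is \eqref{c1} at $p=H$. Therefore
\[
\sigma_b(\{H\})=\gamma+(H\lambda-a_*),\qquad\text{where }\gamma=\beta_b(\{H\})-H\lambda\ge0 .
\]

(ii) Suppose $\gamma>0$. The function $D(p)=R_b(p)-\beta_b([p,H])+\gamma$ is at most $\gamma$, and $D(p)\to D(H)=0$ as $p\uparrow H$. Choose points $\ell=p_0<p_1<\cdots$ tending to $H$ such that $D\le\gamma2^{-j}$ on $[p_j,H]\cap\Theta^\circ$. Let
\[
\kappa_2=\gamma\sum_{j\ge1}2^{-j}\,\mathrm{Unif}[p_j,H].
\]
For $p\in[p_j,p_{j+1}]$, we have $\kappa_2([p,H])\ge\gamma2^{-j}\ge D(p)$. So \eqref{c1} still holds after we remove mass $\gamma$ from $\beta_b$ at $H$ and add $\kappa_2$. If $\gamma=0$, put $\kappa_2=0$. In either case, $\beta_b$ now has an atom of size $H\lambda$ at $H$, and $\nu_{bg}$ has one of size $H\lambda-a_g$.

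(iii) Suppose $a_*<H\lambda$. Let $G$ be the uniform distribution function on $[\max(\ell,a_*/\lambda),H]$. Redirect all flow that enters $(H,b)$ to $(\theta,b)$, with $\theta$ drawn independently from $G$. This lowers $R_b(p)$ by $\lambda pG(p)$. Replace the atom of $\beta_b$ at $H$ by the measure $\lambda\,d(\theta G(\theta))$. This lowers $\beta_b([p,H])$ by the same amount, so \eqref{c1} still holds. The atom of $\nu_{bg}$ at $H$ is replaced by
\[
\lambda\,d(\theta G(\theta))-a_g\,dG\ \le\ \kappa_3:=\lambda G(\theta)\,d\theta+(\lambda\theta-a_*)\,dG .
\]
The measure $\kappa_3$ is nonnegative and absolutely continuous, and its mass is $H\lambda-a_*$. If $a_*=H\lambda$, no $\nu_{bg}$ has an atom left at $H$, and we put $\kappa_3=0$.

Let $\kappa_b=\kappa_1+\kappa_2+\kappa_3$. Then $|\kappa_b|=|\sigma_b|$, and the new measures satisfy $\nu_{bg}\le w^0_gf\,d\theta+\kappa_b$. Hence
\begin{equation}\label{wfinal}
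w_g(\theta,b)=w^0_g(\theta,b)+\frac{1}{f(\theta,b)}\frac{d\kappa_b}{d\theta}\qquad(g\in\B_b)
\end{equation}
is admissible. Every row of a matrix in $\mathcal P$ sums to at most one. With \eqref{cost}, this gives
\[
\E W_\varepsilon(w)\le\E W_\varepsilon(w^0)+\sum_{i,b}|\kappa_{ib}|\le V_\varepsilon .
\]

\emph{Step 5: Conclusions.} By \eqref{chain}, this $w$ minimizes \eqref{dual}, and the minimum is $V_\varepsilon$. Given any minimizer, a mechanism attains $V_\varepsilon$ exactly when both inequalities in \eqref{chain} are equalities. For $\varepsilon=0$, this is the characterization in (a). By Lemma \ref{lem:env}, formula \eqref{pay} reproduces the interim payments of any optimal mechanism that obeys (A1).

Chen et al.\ \cite{CHLS} prove that, with at least two agents, independent atomless types and finitely many alternatives, a randomized BIC allocation rule has a deterministic counterpart with the same interim probabilities. Apply this with the matchings as alternatives. Any null set of exceptional types can be treated as in Appendix \ref{app:compact}, with a rival's valuation used to draw the lottery. Then impose (A1) and charge \eqref{pay}. This completes (a).

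Under the hypothesis of (b), $\nu_{bg}\ge\nu_{bg'}$. So we may take $w^0_g\ge w^0_{g'}$, and \eqref{wfinal} preserves this inequality.

For $\varepsilon>0$, the unique maximizer in $W_\varepsilon(\omega)$ is the projection of $\omega/\varepsilon$ onto $\mathcal P$. Thus a mechanism that attains $V_\varepsilon$ has allocation rule $q^\varepsilon$ almost everywhere. Its revenue is at least $V_0-\varepsilon n/2$, since $\|A\|^2\le n$ on $\mathcal P$.

By Lemma \ref{lem:compact}, the optimal allocation rules that obey (A1) form a closed convex subset of $L^2$. Let $q^\circ$ be its element of least norm. Comparing objectives shows that $\E\|q^\varepsilon\|^2\le\E\|q^\circ\|^2$. By Lemma \ref{lem:compact} again, every weak limit point of $q^\varepsilon$ as $\varepsilon\downarrow0$ lies in that subset, and so equals $q^\circ$. Weak convergence and the bound on the norms give convergence in $L^2$. \hfill$\square$

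\section{Proof of Theorem \ref{thm:lottery}}\label{app:lottery}

In any implementation, a truthful consumer $i$ of type $(s,a)$ obtains $(s-P_{ia})^+$.

\emph{Necessity:} Let $i$ be a winner and let $a<b_i$. Let $y$ be the probability that $i$ receives a good of $\B_a$. The type $(P_{ia},a)$ gets zero by telling the truth. It gets $yP_{ia}-P_{ib_i}$ by making the report $x_i$. So $y\le r_i(a)$. If $b_i\le c$, then $i$ receives a good of $\B_c\setminus\B_a$ with probability at least $1-r_i(a)$. Summing over these winners gives \eqref{hall}.

\emph{Sufficiency:} We first show that the procedure assigns every piece in full. Suppose a piece of a winner of level $c$ is left unfinished. Then layer $c$ is filled entirely by winners of level $c$. Let $a<c$ be the last earlier layer that is not filled entirely by winners of level at most $c$. Put $a=0$ if there is none.

By the order of priority, all pieces $(i,a')$ with $a'\le a\le b_i\le c$ are finished once layer $a$ has been processed. So layers $a+1,\dots,c$ are filled by pieces with $a<a'\le b_i\le c$, and one such piece is unfinished. Hence
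\[
\sum_{i\in\mathcal W:\ a<b_i\le c}\big(1-r_i(a)\big)>|\B_c\setminus\B_a| .
\]
For $a\ge1$, this contradicts \eqref{hall}. For $a=0$, it contradicts the fact that $\mathcal W$ can be served.

Only pieces $(i,a')$ with $a'\le a$ use goods of $\B_a$. So a winner $i$ receives such a good with probability at most $r_i(a)$ when $a<b_i$. Now let a consumer of type $(s,a)$ make a report of level $b$. A losing report yields zero. A winning report with $b\le a$ yields $s-P_{ib}\le s-P_{ia}$. A winning report with $b>a$ yields at most
\[
s\,r_i(a)-P_{ib}=r_i(a)(s-P_{ia})\le(s-P_{ia})^+ .
\]
The implementation is therefore dominant-strategy truthful.

The lowest valuation gets zero utility. Lemma \ref{lem:env} and integration by parts then show that the revenue is $\E\sum_{i\in\mathcal W}\varphi_i(x_i)$. This equals $\E W_0(w)$ for the function $w$ of Remark \ref{rem:zero}. By Lemma \ref{lem:weak}, the mechanism is optimal for every $\D$.

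\emph{Part (b):} Let $d_{ab}=|\B_b\setminus\B_a|/\min(N,|\B_b|)$. It is the larger of $|\B_b\setminus\B_a|/N$ and $1-|\B_a|/|\B_b|$. This shows that it is nondecreasing in $b$. It also shows that the last claim of (b) follows from the first.

We claim that, for $a<b$,
\begin{equation}\label{disc}
e_{ia}=e_{ib}\quad\Longrightarrow\quad 1-P_{ib}/P_{ia}\le d_{ab}.
\end{equation}
Let $\rho=1-d_{ab}$. We may assume $\rho>0$ and $P_{ib}<H_i$. Take any $\theta$ with $\varphi_i(\theta,b)>e_{ib}$. If $\theta/\rho<H_i$, then monotonicity and \eqref{suff} give
\[
\varphi_i(\theta/\rho,a)\ge\frac\theta\rho-\frac1{h_i(\theta|a)}\ge\frac{\varphi_i(\theta,b)}\rho>e_{ia}.
\]
So $P_{ia}\le\theta/\rho$, and this is also true if $\theta/\rho\ge H_i$. Taking the infimum over $\theta$ proves \eqref{disc}.

Call a level $j$ \emph{tight} if exactly $|\B_j|$ winners have level at most $j$. Fix $a<c$. Let $j$ be the least tight level in $\{a,\dots,c\}$, or $j=c$ if there is none. At most $|\B_c\setminus\B_j|$ winners have $j<b_i\le c$, and each contributes at most one to \eqref{hall}.

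Consider a winner $i$ with $a<b_i\le j$. None of the levels $a,\dots,b_i-1$ is tight. So $\mathcal W$ could still be served if the level of $i$ were lowered to $a$. The other winners have the largest total virtual valuation among groups that leave a good of $\B_{b_i}$ free. We have just seen that they can leave a good of $\B_a$ free. Hence $e_{ia}=e_{ib_i}$.

By \eqref{disc}, such a winner contributes at most $d_{ab_i}\le d_{aj}$. There are at most $\min(N,|\B_j|)$ of them, so together they contribute at most $|\B_j\setminus\B_a|$. Adding the two bounds gives \eqref{hall}. \hfill$\square$

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

The inequality $\OPT\le\OPT^\downarrow$ is immediate. For the upper bounds, fix a mechanism $(q,t)$ that attains $\OPT^\downarrow$ and obeys (A1). Let $z_i$ and $T_i$ be its interim quantities. We may assume $k\ge2$.

\emph{The bound $k$:} Fix a level $b$. We build a mechanism for unrestricted reports that earns at least what $(q,t)$ earns from level $b$. Summing over $b$ then proves the bound.

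The mechanism sells one product: a uniformly random good of $\B_b$. Consumer $i$ values it at $v_i=\theta_i|\B_{b_i}\cap\B_b|/|\B_b|$. The function $\xi_i(v)=\Pr(v_i>v)$ is continuous, so $\xi_i(v_i)$ is uniform on $[0,1]$.

Assign a surrogate type to each value $v\ge0$. If $\xi_i(v)<\pi_{ib}$, the surrogate is $(\tilde\theta,b)$, where $\bar F_{ib}(\tilde\theta)=\xi_i(v)$. Here $\tilde\theta\le v$, because $\xi_i\ge\bar F_{ib}$. Otherwise, draw the surrogate from the prior conditioned on $b_i\ne b$. The surrogates of $v_1,\dots,v_N$ are independent and follow the prior.

Run $q$ on the surrogates. At most $|\B_b|$ surrogates of level $b$ are served. Give the corresponding consumers distinct goods of $\B_b$, uniformly at random. The probability of obtaining the product is $z_i(\tilde\theta,b)\mathbf 1\{\xi_i(v)<\pi_{ib}\}$, which is nondecreasing in $v$. Charge the payments of Lemma \ref{lem:env} in the variable $v$, with zero utility at $v=0$. The mechanism is then BIC and IR against all misreports.

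Compare the two mechanisms through \eqref{layers}. Each price $p_r$ is replaced by a price at least $p_r$, which is paid with the same probability $\bar F_{ib}(p_r)$. So consumer $i$ pays at least $\E[T_i\mathbf 1\{b_i=b\}]$ in expectation.

\emph{The bound $\ln n+7$:} Let $\bar z_i=\E z_i$, so that $\sum_i\bar z_i\le n$. A consumer with $\bar z_i=0$ has $\E T_i\le0$ and may be ignored. Put $\eta_i=\bar z_i/n$, and choose $\tau_i\in\Theta_i$ with $\Pr(\theta_i>\tau_i)=\eta_i$. Define
\[
S_i(p)=\E[z_i\mathbf 1\{\theta_i\ge p\}],\qquad Y_i=\max_{p\ge0}pS_i(p),\qquad X_i=\E[T_i^+\mathbf 1\{\theta_i>2\tau_i\}].
\]
By IR, $T_i\le\theta_iz_i$. Also $S_i(p)\le\min(\bar z_i,Y_i/p)$. Hence
\begin{align}
\E T_i&\le X_i+\int_0^{2\tau_i}S_i(p)\,dp\le X_i+\tau_i\eta_i+\int_0^\infty\Big(\min(\bar z_i,Y_i/p)-\frac{\eta_i}2\Big)^+dp\notag\\
&=X_i+\tau_i\eta_i+Y_i\ln(2n).\label{three}
\end{align}
We bound the three terms with three mechanisms for unrestricted reports.

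First, let $p_i$ attain $Y_i$. Visit the consumers who report $\theta_i\ge p_i$ in decreasing order of $p_i$, with ties broken by index. Accept a consumer, at the price $p_i$, if it can be served together with those already accepted. Assign the goods at the end.

The accepted predecessors of $i$ do not depend on its report. If $i$ can be served from its true set together with them, the truth yields $(\theta_i-p_i)^+$, and no report yields more. If it cannot, no report brings it a useful good. So the mechanism is BIC and IR. The groups that can be served form a transversal matroid, so this greedy rule maximizes the total price. Compare it with the group that $q$ serves among those with $\theta_i\ge p_i$. This gives
\begin{equation}\label{m1}
\sum_iY_i\le\OPT .
\end{equation}

The other two mechanisms have a common form. Visit the consumers in uniformly random order, and stop at the first one that reports $\theta_i>\tau_i$. Only this consumer trades. It gets the option best for its reported valuation from a compact menu indexed by its reported level $b$. Ties go to the largest probability of service. An option is a pair $(y,p)$: a probability $y$ of a good from layer $b$, and a payment $p\ge\tau_iy$. The menus contain $(0,0)$ and grow with $b$.

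Such a mechanism is BIC and IR. Over-reporting brings a worthless good at a nonnegative price, and under-reporting brings a smaller menu. A type with $\theta_i\le\tau_i$ gains nothing from any option. Whatever it reports, consumer $i$ is reached with the same probability, which is at least $1-\frac12\sum_{j\ne i}\eta_j\ge\frac12$.

The menu $\{(0,0),(1,\tau_i)\}$ gives
\begin{equation}\label{m2}
\sum_i\tau_i\eta_i\le2\,\OPT .
\end{equation}

For the last mechanism, offer level $b$ the options $(y,\tau_iy+t/2)$, where $(y,t)$ ranges over the closure of
\[
\{(0,0)\}\cup\big\{\big(z_i(s,c),T_i(s,c)^+\big):s\in\Theta_i,\ c\le b\big\}.
\]
Consider a type $(\theta,b)$ with $\theta>2\tau_i$ and $T=T_i(\theta,b)>0$. Write $z=z_i(\theta,b)$, and let $(y,t)$ describe the option it gets. Put $\theta'=2(\theta-\tau_i)>\theta$. The incentive and participation constraints of the original mechanism, and the optimality of the chosen option, give
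\[
\theta z-T\ge\theta y-t,\qquad\theta'y-t\ge\theta'z-T .
\]
Adding them shows that $y\ge z$. The first inequality then gives $t\ge T$. This type pays at least $T/2$ when it is reached, so
\begin{equation}\label{m3}
\sum_iX_i\le4\,\OPT .
\end{equation}
By \eqref{three}--\eqref{m3}, $\OPT^\downarrow\le(\ln(2n)+6)\OPT$. This proves (a).

\emph{Part (b):} Fix $k\ge2$ and $\rho>1$. Let layer $1$ contain $N$ goods and every other layer one good, so that $n=N$. Put $v_b=\rho^{k-b}$ and $\Pr(b_i\le b)=1/v_b$. Then $\pi_1v_1=1$, and $\pi_bv_b=1-1/\rho$ for $b\ge2$.

Given level $b$, let the valuation be normal with mean $v_b$ and variance $\sigma^2$, truncated to $[0,H]$ with $H=2v_1$. Then
\[
\frac1{h(\theta|b)}=\int_0^{H-\theta}\exp\Big(-\frac{2(\theta-v_b)r+r^2}{2\sigma^2}\Big)dr .
\]
This is decreasing in $\theta$ and strictly increasing in $v_b$, so (A3) holds. Condition (A4) holds because $\ell=0$. Let $\eta=\max_b\E[\,|\theta_i-v_b|\mid b_i=b\,]$, which tends to zero with $\sigma$.

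Under (A2), the seller can offer each consumer of level $b$ a good of $\B_1$ at the price $v_b-\sqrt\eta$. The offer is accepted with probability at least $1-\sqrt\eta$. So, as $\sigma\to0$,
\begin{equation}\label{low}
\OPT^\downarrow\ge N\big[1+(k-1)(1-1/\rho)\big]-o(1).
\end{equation}

Now take any BIC and IR mechanism for unrestricted reports. Conditional on $b_i=b$, let $\bar T_{ib}$ and $\bar z_{ib}$ be the means of $T_i$ and $z_i$. Let $\bar q_{ib}$ be the conditional probability that $i$ gets a good from layer $b$. Average \eqref{bic} over independent draws of a true type of level $b-1$ and a report of level $b$. This gives
\[
\bar T_{i,b-1}-\bar T_{ib}\le v_{b-1}\big(\bar z_{i,b-1}-\bar z_{ib}+\bar q_{ib}\big)+2\eta .
\]
IR gives $\bar T_{ik}\le\bar z_{ik}+\eta$. Summation by parts yields
\[
\E T_i=\bar T_{ik}+\sum_{b\ge2}\frac{\bar T_{i,b-1}-\bar T_{ib}}{v_{b-1}}\le\bar z_{i1}+\sum_{b\ge2}\bar q_{ib}+2k\eta .
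\]
Each layer $b\ge2$ has one good, so $\sum_i\bar q_{ib}\le1/\pi_b$. Therefore
\begin{equation}\label{up}
\OPT\le N+\frac{\rho^k}{(\rho-1)^2}+o(1).
\end{equation}
By \eqref{low} and \eqref{up},
\begin{equation}\label{ratio}
\liminf_{\sigma\to0}\frac{\OPT^\downarrow}{\OPT}\ge\frac{1+(k-1)(1-1/\rho)}{1+\rho^k/\big(N(\rho-1)^2\big)} .
\end{equation}
For fixed $k$, let $N\to\infty$ and then $\rho\to\infty$. The right side tends to $k$.

For a given large $N$, put $L=\ln N$, $\rho=1+1/L$ and $k=\lfloor(L-3\ln L)/\ln\rho\rfloor$. The denominator in \eqref{ratio} is at most $\rho$. The numerator is at least $(k+1)(1-1/\rho)\ge(L-3\ln L)/\rho$. So the right side is at least $(L-3\ln L)/\rho^2$, which exceeds $L-3\ln L-2$.

\emph{Part (c):} Take an instance above for which the right side of \eqref{ratio} exceeds one. Suppose that $w$ is admissible and that $w_{ig}(\theta,b)=\bar w_i(\theta,b)$ for all $g\in\B_b$. Since $\B_1$ has $N$ goods, $\E W_0(w)=\sum_i\E\bar w_i$.

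Consider the mechanism that deals only with consumer $i$ and offers level $b$ a good from layer $b$ at the price $v_b-\sqrt\eta$. For small $\sigma$, it is BIC and IR against all misreports. By Lemma \ref{lem:weak}, its revenue is at most $\E\bar w_i$. Summing over $i$ shows that $\E W_0(w)$ is at least the right side of \eqref{low}. For small $\sigma$, this exceeds $\OPT$ by \eqref{up}. Hence $w$ is not a minimizer. \hfill$\square$

\end{document}
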